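# Privacy on the Map: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

***Abstract*— Machanavajjhala, Kifer, Abowd, Gehrke and Vilhuber stated that their multinomial-Dirichlet synthesizer for commuting data satisfies $(\epsilon,\delta)$-probabilistic differential privacy whenever a quantity called the reference 0-sample is small. Their theorem assumes $\epsilon>\ln 3$ and equally many synthetic and real workers. We give a short, self-contained proof of this guarantee for each destination block, with the original constant and an arbitrary positive prior. The proof uses one geometric series and one monotonicity lemma.**

**We exclude one case, a destination with a single worker and a very small prior, and show that the printed theorem is false there. We also show that $\delta$ must be read per destination, since the same $\delta$ need not bound the probability of a disclosure somewhere on the map.**

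## I. Introduction

In this paper, we revisit the privacy guarantee behind a map of commuting patterns in the United States [1]. Each worker has a public destination block and a sensitive origin block. For each destination, the publisher adds a prior sample to the histogram of origins and releases synthetic workers drawn from the resulting Dirichlet posterior.

The main theorem of [1], Theorem 4.4, tells the publisher how much prior is enough. It bounds the probability of a disclosure by a multiple of the *reference 0-sample*, which is a maximum of interpolated beta-binomial point masses. The theorem is printed there without proof.

A proof has to overcome three mismatches. A disclosure is a tail event, but the reference 0-sample is a point mass. Counts are integers, but the point mass is evaluated at a real number. Finally, every origin block has its own prior weight, but the reference 0-sample is evaluated only at the smallest one.

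We handle the three together. Rounding up places every origin block on a single ray of parameters. A geometric series bounds the tail by a point mass on that ray, multiplied by a linear factor. This product is monotone along the ray, so we can slide it back to the smallest prior weight.

Sections II and III recall the algorithm and the guarantee. Section IV contains the whole proof. Section V shows that our two restrictions are necessary and is not used in the proof. We discuss related work in Section VI and conclude in Section VII.

To summarize, we prove the per-destination guarantee for every destination with at least two workers, and for single-worker destinations outside an explicit range of small priors. We give counterexamples in that range and to the whole-map reading. When the prior has total weight at least 2, we also show that one term of the reference 0-sample suffices, with a smaller constant and for every $\epsilon>\ln 2$.

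## II. Starting Point: Algorithm and Privacy Definition

Fix a destination with $n\ge1$ workers and $k\ge2$ possible origins. Let $D$ be its table and $(n_1,\dots,n_k)$ its histogram of origins. Let $(\alpha_1,\dots,\alpha_k)$ be a positive prior sample that does not depend on the origins. We write

$$|\alpha|=\sum_i\alpha_i,\qquad a=\min_i\alpha_i,\qquad b=|\alpha|-a,\qquad N=n+|\alpha|,\qquad c=e^\epsilon-1 .$$

The synthesizer $\mathcal A$ is Algorithm 1 of [1] with output size $n$. It draws a probability vector from the Dirichlet distribution with parameters $n_i+\alpha_i$. It then releases the histogram $M=(M_1,\dots,M_k)$ of $n$ independent draws from that vector. With $(y)_j=y(y+1)\cdots(y+j-1)$, the Dirichlet integral gives

$$P(\mathcal A(D)=M)=\frac{n!}{(N)_n}\prod_{i=1}^k\frac{(n_i+\alpha_i)_{M_i}}{M_i!}. \tag{1}$$

*Definition 1 (Disclosure Set [1]):* An output $M$ belongs to $\mathrm{Disc}(D,\epsilon)$ if

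$$\left|\ln\frac{P(\mathcal A(X_1)=M)}{P(\mathcal A(X_2)=M)}\right|>\epsilon$$

for some tables $X_1,X_2$ that differ from each other in one worker's origin, and each of which differs from $D$ in at most one worker's origin.

*Definition 2 (Probabilistic Differential Privacy [1]):* The synthesizer is *$(\epsilon,\delta)$-pdp* if $P(\mathcal A(D)\in\mathrm{Disc}(D,\epsilon))\le\delta$ for every $D$.

Following [1, Section IV-B], we apply these definitions to each destination as a separate data set. An adversary who lacks only one worker's origin learns about it only from the output for that worker's destination.

## III. Starting Point: The Guarantee

Let $B$ denote the beta function. For real $0\le t\le n$ and $0<p<N$, put

$$h(t,p)=\frac{n!}{\Gamma(t+1)\Gamma(n-t+1)}\cdot\frac{B(p+t,\;N-p+n-t)}{B(p,\;N-p)} .$$

For integer $t$, this is the probability of $t$ successes in $n$ trials whose common success probability is drawn from $\mathrm{Beta}(p,N-p)$. In particular, $P(M_i=t)=h(t,n_i+\alpha_i)$.

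*Definition 3 (Reference 0-Sample [1]):* Let $f(x)=\min\{n,\;c(a+[x-1]^+)\}$, where $[y]^+=\max(y,0)$. Then

$$\rho=\max_{x\in\{0,1,\dots,n\}}h(f(x),\,x+a).$$

In the notation of [1], this is $\rho(n,n,a,b,c)$. We can now state their Theorem 4.4, with the exception that it needs.

*Theorem 3.1:* Let $\epsilon>\ln3$ and $0<\delta<1$. Exclude the case in which $n=1$, $ca<1$ and $b<1$ all hold. If

$$\rho\le\frac{\delta\,(e^\epsilon-2)}{2k\,e^\epsilon}, \tag{2}$$

then the synthesizer for this destination is $(\epsilon,\delta)$-pdp.

## IV. Proving the Guarantee

### A. Analysis of the Disclosure Set

First, we show that a disclosure requires some origin to be overrepresented in the output. Put $s_i=\alpha_i+[n_i-1]^+$. The next lemma is Theorem 4.3 of [1], which we reprove.

*Lemma 4.1:* If $M\in\mathrm{Disc}(D,\epsilon)$, then $M_i>cs_i$ for some $i$.

*Proof:* Order $X_1,X_2$ so that their likelihood ratio exceeds $e^\epsilon$. Let $z$ be the histogram of the $n-1$ workers they share. Suppose the remaining worker lives in block $i$ in $X_1$ and in block $j$ in $X_2$. Then $z_i$ is the count of block $i$ in $X_2$, so $z_i\ge[n_i-1]^+$. By (1),

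$$1+c<\frac{P(\mathcal A(X_1)=M)}{P(\mathcal A(X_2)=M)}=\frac{1+M_i/(z_i+\alpha_i)}{1+M_j/(z_j+\alpha_j)}\le1+\frac{M_i}{s_i}. \tag{3}$$

∎

### B. Bounding the Worst Origin Block

Throughout this subsection we assume $c>1$ and $|\alpha|\ge2$. Put $L=N-2$, so that $L\ge n$. For $0<s\le n/c$, define

$$g(s)=h(cs,\,s+1),\qquad u=n-cs,\qquad v=L-s .$$

Note that $0\le u<v$. Intuitively, $g(s)$ is the mass at the disclosure threshold of an occupied block with $s_i=s$. The geometric series below will produce $v\,g(s)$, and a beta integral shows that this same product is monotone.

*Lemma 4.2:* The function $(L-s)\,g(s)$ is nonincreasing on $(0,n/c]$.

*Proof:* Let $K=n!\,\Gamma(N)/\Gamma(N+n)$. Expanding the definition of $h$ gives

$$g(s)=K\cdot\frac{\Gamma((c+1)s+1)}{\Gamma(s+1)\Gamma(cs+1)}\cdot\frac{\Gamma(u+v+1)}{\Gamma(u+1)\Gamma(v+1)} .$$

The last fraction equals $1/(v\,B(v,u+1))$. Let $\kappa=c^c/(c+1)^{c+1}$, which is the maximum of $z(1-z)^c$ on $[0,1]$. Then $(L-s)g(s)=K\,F(s)/I(s)$, where

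$$F(s)=\frac{\kappa^s\,\Gamma((c+1)s+1)}{\Gamma(s+1)\Gamma(cs+1)},\qquad I(s)=\int_0^1z^{L-1}(1-z)^n\left(\frac{\kappa}{z(1-z)^c}\right)^{s}dz .$$

The quantity raised to the power $s$ in the integrand is at least 1, so $I$ is nondecreasing.

For $F$, let $\psi=\Gamma'/\Gamma$ and $\phi(y)=\psi(y+1)-\ln y$. The function $\phi$ is decreasing, because $\psi'(y+1)=\sum_{j\ge1}(y+j)^{-2}<1/y$. Hence

$$(\ln F)'(s)=(c+1)\,\phi((c+1)s)-\phi(s)-c\,\phi(cs)<0 .$$

Thus $F/I$ is nonincreasing. ∎

Next we bound the tail of every origin block by one and the same point mass.

*Theorem 4.3:* Let $c>1$, $|\alpha|\ge2$ and $ca<n$. For every table and every $i$,

$$P(M_i>cs_i)\le\frac{2c}{c-1}\,g(a).$$

*Proof:* Let $t$ be the least integer greater than $cs_i$. We may assume $t\le n$, since otherwise the probability is zero. Put $s=t/c$. Then $a\le s_i<s\le n/c$ and $n_i+\alpha_i\le s+1$.

The law $\mathrm{Beta}(p,N-p)$ increases stochastically with $p$, since the ratio of its densities at $p'>p$ is proportional to the increasing function $(z/(1-z))^{p'-p}$. Binomial upper tails increase with the success probability. Therefore

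$$P(M_i>cs_i)\le\sum_{j=t}^nh(j,s+1).$$

The first term of this sum is $g(s)$. For $t\le j<n$, the ratio of consecutive terms is

$$\frac{h(j+1,s+1)}{h(j,s+1)}=\Big(1+\frac{s}{j+1}\Big)\frac{n-j}{v+n-j}\le\Big(1+\frac1c\Big)\frac{u}{u+v}=1-\frac{L-n/c}{u+v}.$$

We sum the geometric series, and then use $u\le v$, Lemma 4.2 and $L\ge n$, in that order:

$$P(M_i>cs_i)\le\frac{(u+v)\,g(s)}{L-n/c}\le\frac{2(L-s)\,g(s)}{L-n/c}\le\frac{2(L-a)\,g(a)}{L-n/c}\le\frac{2c}{c-1}\,g(a).$$

∎

Lemma 4.1 and a union bound now give

$$P(\mathcal A(D)\in\mathrm{Disc}(D,\epsilon))\le\frac{2k\,(e^\epsilon-1)}{e^\epsilon-2}\;h(ca,\,1+a) \tag{4}$$

whenever $\epsilon>\ln2$, $|\alpha|\ge2$ and $ca<n$.

### C. Completing the Proof

*Proof of Theorem 3.1:* Here $c>2$. If $ca\ge n$, then $M_i\le n\le cs_i$ for all $i$, and the disclosure set is empty by Lemma 4.1. So assume $ca<n$. Then $h(ca,1+a)$ is the term $x=1$ of $\rho$. If $|\alpha|\ge2$, the theorem follows from (2) and (4).

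Suppose next that $|\alpha|<2$ and $n\ge2$. Since $c(n-1)\ge n$, we have $f(n)=n$, and so

$$\rho\ge h(n,n+a)=\prod_{j=0}^{n-1}\frac{n+a+j}{N+j}\ge\prod_{j=0}^{n-1}\frac{n+j}{n+j+2}=\frac{n+1}{4n+2}>\frac14 .$$

But (2) gives $\rho<1/(2k)\le1/4$, so this case cannot occur.

It remains to treat $n=1$, where $ca<1$ and hence $b\ge1$ by assumption. We have

$$\rho\ge h(ca,1+a)=\frac1N\cdot\frac{\Gamma(1+a+ca)}{\Gamma(1+a)\Gamma(1+ca)}\cdot\frac{\Gamma(1+b-ca)}{\Gamma(b)\Gamma(2-ca)}\ge\frac1N .$$

The last step uses $\Gamma(x+y+1)\ge\Gamma(x+1)\Gamma(y+1)$ for $x,y\ge0$, which follows from the log-convexity of $\Gamma$. We apply it at $(a,ca)$ and at $(b-1,1-ca)$.

By Lemma 4.1, a disclosure requires the synthetic worker to land in a block with $\alpha_i<1/c$. This worker lands in block $i$ with probability $(n_i+\alpha_i)/N$. The disclosure probability is therefore at most $(1+k/c)/N\le k\rho\le\delta$. ∎

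## V. Revising the Statement

In this section we show that neither the excluded case nor the per-destination reading is an artifact of our proof.

### A. Destinations with One Worker

*Theorem 5.1:* Let $n=1$ and $k\ge2$.

1. If $ca<1$ and $b<1$, the synthesizer is not $(\epsilon,\delta)$-pdp for any $\delta\le1/2$.
2. For every $0<\delta<1$, there are $\epsilon>\ln3$ and a prior for which (2) holds but the synthesizer is not $(\epsilon,\delta)$-pdp.

*Proof:* Suppose $ca<1$, and let the real worker live in a block $i$ with $\alpha_i=a$. The synthetic worker lands in $i$ with probability $(1+a)/N$. If the real worker moves elsewhere, this probability becomes $a/N$. The ratio is $1+1/a>e^\epsilon$, so this output is a disclosure. Its probability $(1+a)/(1+a+b)$ exceeds $1/2$ when $b<1$, which proves the first claim.

For the second claim, fix $c>1+2k/\delta$, set every $\alpha_i=a$, and let $a\to0$. The disclosure probability tends to 1. The two terms of $\rho$ satisfy

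$$h(ca,a)\sim\frac{\Gamma((c+1)a)}{\Gamma(a)}\to\frac1{c+1},\qquad h(ca,1+a)\sim\frac1{\Gamma((k-1)a)}\to0 .$$

The right side of (2) is $\delta(c-1)/(2k(c+1))$, which exceeds $1/(c+1)$. Thus (2) holds for all small $a$. ∎

For $\delta\le1/2$, then, the conclusion of the printed theorem fails at every parameter value that Theorem 3.1 excludes.

### B. Many Destinations

One may instead apply Definition 2 to the entire table, with destinations synthesized independently. By independence, an output is then a disclosure exactly when its part for some destination is one. If destination $d$ satisfies Theorem 3.1 with parameter $\delta_d$, a union bound gives the whole-map guarantee $(\epsilon,\sum_d\delta_d)$. In general, the sum cannot be replaced by the maximum.

*Theorem 5.2:* Let $\epsilon=\ln5$ and $0<\delta\le0.9$. For all large $k$, there is a prior such that, on a map with $k$ destinations of two workers each, (2) holds at every destination but some destination suffers a disclosure with probability greater than $\delta$.

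*Proof:* Here $c=4$. Set every $\alpha_i=a<1/2$. As $a\uparrow1/2$ with $k$ fixed, every $f(x)$ tends to 2, and so $N(N+1)\rho\to\frac52\cdot\frac72<9$. Choose $a\in(\frac12-\frac1k,\frac12)$ with $\rho\le9/(N(N+1))$. Since $N\sim k/2$, we have $\rho=O(k^{-2})$, and (2) holds for large $k$.

Consider an output that puts both synthetic workers of a destination in one block with $n_i=0$. By the identity in (3), moving a real worker into that block multiplies its probability by $1+2/a>5$. Hence it is a disclosure. At each destination, such outputs have total probability at least

$$\frac{(k-2)\,a(a+1)}{N(N+1)}\sim\frac3k .$$

By independence, some destination suffers a disclosure with probability at least $1-e^{-3}-o(1)$, which exceeds $0.9$ for large $k$. ∎

## VI. Related Work

Synthetic data were proposed by Rubin [2], and differential privacy is due to Dwork, McSherry, Nissim and Smith [3]. The closest work to ours is [1]. The algorithm, the definitions, the likelihood ratio behind Lemma 4.1, and the plan of bounding the disclosure set by the reference 0-sample all come from that paper.

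Machanavajjhala's dissertation [4] may contain the authors' own argument. We were unable to consult its text and know of no other proof of the theorem, so we cannot offer a line-by-line comparison with an earlier proof.

Bounding a binomial-type tail by a geometric series is classical [5, Chapter VI]. The constant $2e^\epsilon/(e^\epsilon-2)$ in [1] is the sum of a geometric series with ratio $\frac12+e^{-\epsilon}$, which suggests that its authors used this device too. We claim no novelty for it.

The monotonicity of $F$ in Lemma 4.2 is also known. It is a special case of the complete monotonicity results of Alzer [6] and Ouimet [7, Theorem 2.1], and Leblanc and Johnson [8] gave related earlier inequalities. We included a direct proof because only the sign of the first derivative is needed. What we add is the rounding onto the ray, and the observation that the factor $L-s$ left by the geometric series is exactly the one that the beta integral absorbs.

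Recently, Menicucci, Beraha, Favaro and Lazzarini [9] analyzed posterior-predictive synthesis under Pitman–Yor priors. For the Dirichlet process, they also reduce privacy to beta-binomial tails with thresholds like those of Lemma 4.1. Their Corollary 1 keeps these tails as sums, and their Theorem 2 gives a $\delta$ of the order of the ratio of synthetic to real sample size. Neither result is a bound in terms of the reference 0-sample.

## VII. Conclusions

In this paper we reduced the per-destination guarantee of [1] to a geometric series and the monotonicity of $(L-s)g(s)$. The guarantee holds with its original constant, except for single-worker destinations with $ca<1$ and $b<1$, where it can fail. When $|\alpha|\ge2$ and $ca<n$, inequality (4) lets a publisher certify a prior by evaluating one term in place of a maximum over $n+1$ terms. The remaining factor $k$ comes from treating every origin block as the worst one. Reducing it for sparse data is a natural next step.
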